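# What iterative reweighting buys: sharp sparsity and generalization bounds for domain adaptation with similarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study DASF and SSDASF, the domain adaptation algorithms of Morvant, Habrard and Ayache, which repeatedly solve a 1-norm regularized linear program and reweight a similarity function by its solution. Their generalization bound involves a covering number of the input space. Margin theory replaces this number by $\lambda^{-2}\ln d$, for a regularization parameter $\lambda$ and $d$ landmarks, and this is optimal over the 1-norm ball. We show that the algorithms do polynomially better, for every distribution and every bounded similarity. After $L$ iterations, $\lambda^{-2}$ becomes $\lambda^{-2L/(2L-1)}$. For $L\ge2$, at most $\lambda^{-L/(L-1)}$ landmarks remain, which also gives a bound in terms of the empirical 0–1 error. Both results extend to the semi-supervised case. Lower bounds attained by the algorithm itself show that both exponents are optimal for every $L$.

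**Keywords** Domain adaptation · Similarity functions · Iterative reweighting · Sparsity · Generalization bounds

## 1 Introduction

A classifier is often trained on one distribution, the *source domain*, and used on another, the *target domain*. Domain adaptation (DA) theory bounds its target error by the sum of an empirical loss, a complexity term and a term comparing the two domains [2]. The complexity term determines how many labels are needed.

Morvant, Habrard and Ayache [18] built a DA method on the similarity-based classifiers of Balcan et al. [1]. It solves a linear program over similarities to landmark points, multiplies each similarity by its learned weight, and starts again. Their analysis uses one property of the solution: its 1-norm is at most a number $\Lambda$ determined by the regularizers. The resulting complexity term is a covering number, typically exponential in the input dimension.

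Later work has refined the comparison of the domains [3,6,16,23]. For the complexity term, Rademacher bounds turn the same 1-norm estimate into $\Lambda^2\ln d$ [10]. The sharpest bound of this kind that we know is due to Larsen and Schalburg [13], and it matches the lower bound of [5]. Smaller terms are available for classifiers that happen to be sparse [4] or to have quickly decaying weights [11,12]. The closest such result is that of Koltchinskii and Panchenko [11], who obtain the margin exponent $2/(2b-1)$ for weights decaying like $j^{-b}$. They do not show that an algorithm produces this decay. The reweighting step is essentially the multiplicative rescaling of Weston et al. [21]. Guarantees for related multi-stage methods assume a sparse model and a well-conditioned design [9,22].

In this article, we prove that the reweighting forces both decay and exact sparsity, with no assumption on the data. We deduce improved versions of the two main bounds of [18] (Theorems 7 and 8 there). We then construct problems on which DASF attains the new rates. Table 1 summarizes the gain.

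**Table 1** Complexity term, up to logarithms, when only the 1-norm regularizer is counted

| Iterations | 1 | 2 | 3 | $L\ge1+\ln(1/\lambda)$ |
|---|---|---|---|---|
| 1-norm margin bounds [10,13] | $\lambda^{-2}$ | $\lambda^{-2}$ | $\lambda^{-2}$ | $\lambda^{-2}$ |
| This paper, ramp loss | $\lambda^{-2}$ | $\lambda^{-4/3}$ | $\lambda^{-6/5}$ | $\lambda^{-1}$ |
| This paper, 0–1 loss | none exists | $\lambda^{-2}$ | $\lambda^{-3/2}$ | $\lambda^{-1}$ |

Sections 2 and 3 recall the framework and the algorithms. Section 4 treats the unsupervised case and Sect. 5 the semi-supervised one. Section 6 gives the lower bounds, and Sect. 7 discusses what remains open.

## 2 Domain adaptation

Let $P_S,P_T$ be distributions on $X\times\{-1,+1\}$, with marginals $D_S,D_T$. The learner receives three independent i.i.d. samples: $n_S$ labeled source examples, some unlabeled target points and, in the semi-supervised case, $n_T$ labeled target examples. We write $\mathrm{err}_S,\mathrm{err}_T$ for the expected 0–1 errors and $\widehat{\mathrm{err}}_S,\widehat{\mathrm{err}}_T$ for the empirical ones. A subscript $\kappa\in[0,1]$ denotes $\kappa$ times a target quantity plus $1-\kappa$ times the source one. The letter $C$ denotes absolute constants.

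**Theorem 1** [2] *For a class $\mathcal H$, let*
$$d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}\big|\Pr\nolimits_{D_S}(h\ne h')-\Pr\nolimits_{D_T}(h\ne h')\big|,\qquad \nu=\inf_{h\in\mathcal H}\big(\mathrm{err}_S(h)+\mathrm{err}_T(h)\big).$$
*Every $h\in\mathcal H$ satisfies $|\mathrm{err}_T(h)-\mathrm{err}_S(h)|\le A:=\frac12d_{\mathcal H\Delta\mathcal H}+\nu$.*

## 3 Learning with reweighted similarity functions

Let $K:X\times X\to[-1,1]$ be measurable and let $x'_1,\dots,x'_d$ be landmarks, $d\ge2$. Each landmark is either a fixed point or the instance at a prescribed position in one of the samples. Put
$$\phi_j=K(\cdot,x'_j),\qquad g_a=\sum_ja_j\phi_j,\qquad h_a=\mathrm{sign}(g_a),\qquad \mathcal H=\{h_a:a\in\mathbb R^d\},$$
with $\mathrm{sign}(0)=1$. Let $\hat H(a)$ be the $\kappa$-weighted empirical mean of the hinge loss $[1-yg_a(x)]_+$. Let $\hat r_S(a),\hat r_T(a)$ be the empirical means of the *ramp loss* $\min\{1,[1-yg_a(x)]_+\}$. The ramp loss is at most the hinge loss, and at most the indicator of $yg_a(x)<1$.

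At iteration $l$, SSDASF uses the similarities $s^{l-1}_j\phi_j$, starting from $s^0=(1,\dots,1)$. Given a set $\mathcal C_l$ of source–target pairs, it minimizes over $\alpha$
$$\hat H(a)+\lambda_l\|\alpha\|_1+\sum_jw^l_j|a_j|,\qquad a_j=s_j^{l-1}\alpha_j,\qquad w_j^l=(1-\kappa)\beta_l\sum_{(x_s,x_t)\in\mathcal C_l}|\phi_j(x_s)-\phi_j(x_t)|.$$
The resulting vector $a^l$ becomes $s^l$, after shrinking if needed to keep the similarities in $[-1,1]$. DASF is the case $\kappa=0$. We only use the following properties.

**Definition 1** Let $\lambda>0$, $\mu\ge0$ and $\lambda+\mu\le1$. A **$(\lambda,\mu)$-run** is a sequence $a^1,\dots,a^L$ in which $a^l$ minimizes
$$\hat H(a)+\sum_j\pi^l_j|a_j|,\qquad \pi_j^l=w_j^l+\lambda_l/|s_j^{l-1}|, \tag{1}$$
with $a_j=0$ imposed when $s_j^{l-1}=0$, and where
$$\lambda_l\ge\lambda,\qquad w_j^l\ge\mu,\qquad |s^0_j|\le1,\qquad |s_j^l|\le\min\{1,|a_j^l|\}.$$
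We call $\pi^l_j$ the *price* of landmark $j$.

All these quantities, and $L$, may depend on the data. The pair selection, reverse validation and stopping rule of [18] are therefore covered. A shrinking that only ensures $|s_j\phi_j|\le1$ reduces to Definition 1 by rescaling each nonzero $\phi_j$ to have supremum norm one. If $\lambda+\mu>1$, the algorithm returns zero.

Let $B_R=\min_j\max_{(x_s,x_t)}|\phi_j(x_s)-\phi_j(x_t)|$. One can take for $\mu$ the least value of $(1-\kappa)\beta B_R$ over the iterations. We set $\Lambda=1/(\lambda+\mu)$.

**Theorem 2** [18, Theorem 7] *Let $X$ be a compact metric space with $\eta$-covering number $M_\eta$, and let $K$ be continuous in its first argument. Let $N_\eta$ be the largest variation of a $\phi_j$ between source points at distance at most $\eta$. With probability at least $1-\delta$, the classifier $h$ learned by the DASF program satisfies*
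$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+\frac{N_\eta}{\beta B_R+\lambda}+\sqrt{\frac{4M_\eta\ln2+2\ln(1/\delta)}{n_S}}+A .$$

The robustness property behind this result is proved for the hinge loss, so its empirical term should be read as a normalized hinge loss.

## 4 Unsupervised domain adaptation

Our bounds involve the quantities
$$R_L=\Lambda\lambda^{1-L},\qquad V_L=\min\big\{\Lambda^2,\;R_L^{2/(2L-1)}\big\},\qquad k_L=R_L^{1/(L-1)}=\frac{\Lambda^{1/(L-1)}}{\lambda},$$
with $k_1=\infty$. Since $\Lambda\le1/\lambda$, we have $V_L\le\lambda^{-2L/(2L-1)}$ and $k_L\le\lambda^{-L/(L-1)}$.

### 4.1 Sparsity analysis

The next lemma combines two elementary ideas. Products of penalized factors induce $\ell_q$ penalties [7], and a coordinate whose price exceeds the slope of the loss must vanish [20].

**Lemma 1** *Every $(\lambda,\mu)$-run satisfies the following.*

(i) *$\|a^L\|_1\le\Lambda\le V_L$ and $\sum_j|a_j^L|^{1/L}\le R_L^{1/L}$.*

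(ii) *Outside its $\lfloor V_L\rfloor$ largest coordinates in absolute value, $a^L$ has 1-norm at most $\sqrt{V_L}$.*

(iii) *$a^L$ has at most $k_L$ nonzero coordinates.*

*Proof* (i) Comparing $a^l$ with $0$ in (1) gives $\sum_j\pi_j^l|a_j^l|\le1$. Hence $\|a^l\|_1\le\Lambda$ for all $l$, and for $l\ge2$,
$$\sum_{j:\,a_j^l\neq0}|a_j^l|/|a_j^{l-1}|\le1/\lambda .$$
The supports decrease with $l$. On the support of $a^L$, write $|a_j^L|=|a_j^1|\prod_{l=2}^L|a_j^l|/|a_j^{l-1}|$. Hölder's inequality with $L$ equal exponents gives $\sum_j|a^L_j|^{1/L}\le(\Lambda\lambda^{1-L})^{1/L}$. Finally, $R_L\ge\Lambda^L$ and $\Lambda\ge1$ imply $V_L\ge\Lambda$.

(ii) If $V_L=\Lambda^2$, this follows from (i). Otherwise $R_L=V_L^{L-1/2}$. By (i), every coordinate outside the $\lfloor V_L\rfloor$ largest has $|a_j^L|^{1/L}\le R_L^{1/L}/V_L$. These coordinates therefore have 1-norm at most
$$R_L^{1/L}\big(R_L^{1/L}/V_L\big)^{L-1}=R_LV_L^{1-L}=\sqrt{V_L}.$$

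(iii) Let $L\ge2$. The function $\hat H$ is 1-Lipschitz in each coordinate. Thus $a^L_j\ne0$ implies $\pi_j^L\le1$, since otherwise setting $a_j^L$ to zero would decrease (1). It follows that $|a_j^{L-1}|\ge\lambda$ on the support of $a^L$. Applying (i) at iteration $L-1$ gives
$$\|a^L\|_0\,\lambda^{1/(L-1)}\le R_{L-1}^{1/(L-1)}.$$
As $R_{L-1}/\lambda=R_L$, this is the claim. □

### 4.2 Generalization ability

For integers $1\le k\le d$ and $V\ge1$, let $\mathcal S(k)=\{a:\|a\|_0\le k\}$. Let $\mathcal B(V)$ consist of the vectors of 1-norm at most $V$ whose 1-norm outside their $V$ largest coordinates is at most $\sqrt V$. We attach to these classes the complexities
$$E^0_k(\epsilon)=k\ln\frac{ed}{k\epsilon},\qquad E^1_V(\epsilon)=V\ln(2d)\ln\frac e\epsilon .$$
For either function $E$ and a given $\delta\in(0,1)$, put
$$\Delta(\epsilon)=\frac{E(\epsilon)+\ln(1/\delta)}n,\qquad \Psi_n(t;E)=\inf_{\epsilon\in(0,1],\ \epsilon\ge t}\Big\{\sqrt{\epsilon\Delta(\epsilon)}+\Delta(\epsilon)\Big\}.$$

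**Proposition 1** *Consider one labeled sample, of size $n$, and the errors on its own domain. With probability at least $1-\delta$, for all $k$ and $V$,*
$$\begin{aligned}
\mathrm{err}(h_a)&\le\widehat{\mathrm{err}}(h_a)+C\Psi_n\big(\widehat{\mathrm{err}}(h_a);E_k^0\big)&&\text{for all }a\in\mathcal S(k),\\
\mathrm{err}(h_a)&\le\hat r(a)+C\Psi_n\big(\hat r(a);E_V^1\big)&&\text{for all }a\in\mathcal B(V).
\end{aligned}$$

*Proof* See the Appendix. □

This proposition is a version of the bounds of [4,11] without their $\ln n$ factors. Together with Lemma 1, it yields our main result.

**Theorem 3** *With probability at least $1-\delta$, the following holds for all $\lambda,\mu,L$ and all $(\lambda,\mu)$-runs. The classifier $h=h_{a^L}$ satisfies*
$$\mathrm{err}_T(h)\le\hat r_S(a^L)+C\Psi_{n_S}\big(\hat r_S(a^L);E^1_{V_L}\big)+A$$
*and, with $k=\lfloor\min\{d,k_L\}\rfloor$,*
$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+C\Psi_{n_S}\big(\widehat{\mathrm{err}}_S(h);E^0_k\big)+A .$$
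*In particular,*
$$\mathrm{err}_T(h)\le\hat r_S(a^L)+C\sqrt{\frac{V_L\ln(2d)+\ln(1/\delta)}{n_S}}+\frac12d_{\mathcal H\Delta\mathcal H}+\nu, \tag{2}$$
$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+C\sqrt{\frac{k\ln(ed/k)+\ln(1/\delta)}{n_S}}+\frac12d_{\mathcal H\Delta\mathcal H}+\nu. \tag{3}$$

*Proof* By Lemma 1, $a^L\in\mathcal B(\lceil V_L\rceil)\cap\mathcal S(k)$, and $\lceil V_L\rceil\le2V_L$. Apply Proposition 1 and Theorem 1. For (2) and (3), take $\epsilon=1$ and note that both are trivial when $\Delta(1)>1$. □

Compared with Theorem 2, compactness, continuity, $M_\eta$ and $N_\eta$ have disappeared, at the cost of a logarithm of the number of landmarks. The first inequality has the form of the bound of [13] at margin $1/\Lambda$, including its fast rate for small empirical loss, but with $V_L$ in place of $\Lambda^2$. When $\lambda\Lambda^2\ge1$, the complexity is divided by
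$$\Lambda^2/V_L=(\lambda\Lambda^2)^{(2L-2)/(2L-1)}.$$

Sparsity also makes the divergence estimable in the final projection space, even though this space is learned from the same data.

**Corollary 1** *Let $J$ be the support of $a^L$, let $\mathcal H_J=\{h_a:\mathrm{supp}\,a\subseteq J\}$, and let $\nu_J$ be the joint error of $\mathcal H_J$. Let $\hat d_J$ be the $\mathcal H_J\Delta\mathcal H_J$-distance between the empirical marginals of the source sample and of $m$ unlabeled target points. With probability at least $1-3\delta$, for all runs,*
$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+\frac12\hat d_J+\nu_J+C\sqrt{\frac{k\ln(ed/k)+\ln(1/\delta)}{\min\{n_S,m\}}}.$$

*Proof* Use Theorem 1 with $\mathcal H_J$ in the proof of (3). The disagreement indicators of $\mathcal H_J$ have VC dimension $O(k)$. The Appendix argument for $\mathcal S(k)$ is two-sided and uses only the VC dimension for each $J$. With $\epsilon=1/4$, it bounds the deviations of these indicators on each sample by the last term, uniformly in $J$ and $k$. □

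## 5 Using some target labels

We now improve Theorem 8 of [18]. Let $(\hat\ell,E)$ stand for either $(\hat r,E^1_{V_L})$ or $(\widehat{\mathrm{err}},E^0_k)$, with $\hat\ell$ evaluated at the output of the run.

**Theorem 4** *With probability at least $1-2\delta$, for all $\kappa$ and all runs, $h=h_{a^L}$ satisfies*
$$\mathrm{err}_T(h)\le\hat\ell_\kappa+C\kappa\Psi_{n_T}(\hat\ell_T;E)+C(1-\kappa)\Psi_{n_S}(\hat\ell_S;E)+(1-\kappa)A .$$
*If $\kappa$ and a classifier $h^*\in\mathcal H$ are independent of the labeled samples, then with probability at least $1-3\delta$,*
$$\begin{aligned}\mathrm{err}_T(h)\le{}&\mathrm{err}_T(h^*)+\big(\hat\ell_\kappa-\widehat{\mathrm{err}}_\kappa(h^*)\big)+2(1-\kappa)A\\&+C\sqrt{\frac{\kappa^2}{n_T}+\frac{(1-\kappa)^2}{n_S}}\,\sqrt{E(1)+\ln(1/\delta)} .\end{aligned}$$

*Proof* By Theorem 1, $|\mathrm{err}_T-\mathrm{err}_\kappa|\le(1-\kappa)A$ on $\mathcal H$. Apply Proposition 1 and Lemma 1 to each labeled sample, and average the two bounds with weights $\kappa$ and $1-\kappa$. This proves the first claim.

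For the second, average the two bounds with $\epsilon=1$ instead, simplified as in (2) and (3). Let $v=\kappa^2/n_T+(1-\kappa)^2/n_S$, so that $\kappa/\sqrt{n_T}+(1-\kappa)/\sqrt{n_S}\le\sqrt{2v}$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\widehat{\mathrm{err}}_\kappa(h^*)\le\mathrm{err}_\kappa(h^*)+\sqrt{v\ln(1/\delta)/2}.$$
Conclude with $\mathrm{err}_\kappa(h^*)\le\mathrm{err}_T(h^*)+(1-\kappa)A$. □

The comparator in [18] is constrained to have empirical error at least that of $h$. For the 0–1 loss, that constraint makes our difference of empirical terms nonpositive.

## 6 Lower bounds

We now show that DASF itself attains both exponents, with fixed landmarks, fixed hyperparameters and a fixed pair set.

**Theorem 5** *For every $L\ge1$ there are $c_L,C_L>0$ with the following property. Let $\Lambda\ge C_L$, and let $k,d,n$ be integers with*
$$k\ge1/\lambda,\qquad d\ge4k,\qquad n\ge C_Lk\ln^2d .$$
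*In each case below, there is a problem with $d$ landmarks, $P_S=P_T$, $A=0$ and $\beta B_R=\mu$ on which, with probability at least $3/4$ over $n$ source examples, every execution of $L$ iterations of DASF has the stated behavior.*

(a) *If $k\le c_Lk_L$, it selects $k+1$ landmarks and*
$$\mathrm{err}_T(h)\ge\widehat{\mathrm{err}}_S(h)+c_L\sqrt{k\ln(ed/k)/n}.$$

(b) *If $k\le c_LV_L$, then $\mathrm{err}_T(h)\ge\hat r_S(a^L)+c_L\sqrt{k/n}$.*

For fixed $L$, bound (3) is thus optimal up to a constant, and bound (2) up to a factor of order $\sqrt{\ln d}$. The range of $k$ in (a) is nonempty once $\Lambda$ is large. The range in (b) is nonempty once $\lambda\Lambda^2$ is large, which is the regime where (2) improves on 1-norm bounds. For $L=1$, $k$ is unrestricted in (a): a single program has no sparsity guarantee in terms of $\lambda$ and $\mu$.

### 6.1 A common construction

The distribution consists of finitely many *atoms*. We describe an atom $(x,y)$ by its margin $yg_a(x)$, a linear form in $a$ with coefficients in $[-1,1]$. Any list of such forms is realized by choosing labels arbitrarily and letting $K(x,x'_j)$ be $y$ times the $j$th coefficient.

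The pair set is one pair of further points, with similarities $1$ and $0$ to every landmark, and $\beta=\mu$. One landmark has coefficient $\lambda/2$ in every margin. It classifies perfectly, so $A=0$. Its price exceeds $\lambda/2$, so it is never selected, and we omit it below. There is also a *bias* landmark with weight $a_0$, and there are *working* landmarks whose weights sum to $U$. Any remaining landmarks vanish on all atoms.

In case (a), let $k'=k$. In case (b), let $k'=2k_0$, where $k_0\in(k/2,k]$ is a power of two. Put
$$p=\frac1{32L},\qquad\pi_1=\lambda+\mu,\qquad u_l=\frac p{\pi_l},\qquad\pi_{l+1}=\mu+\frac{\lambda k'}{u_l}.$$
Thus $\pi_{l+1}$ is the price of a landmark whose previous weight was $u_l/k'$. Since $\lambda k'\ge1$ and $\mu\le\pi_l$, we have $32\pi_l\le\pi_{l+1}\le(2\lambda k'/p)\pi_l$. Consequently
$$u_l\le k',\qquad u_L\ge p(p/2)^{L-1}R_L\,k'^{\,1-L}.$$
For $c_L$ small and $C_L$ large, this gives $u_L\ge4$ in case (a) and $u_L\ge4\sqrt k$ in case (b).

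The atoms are:

- for each $l\le L$, a *ladder* atom of margin $2U/u_l-a_0$ and mass $p$;
- *extra* atoms, specified below, of total mass at most $1/32$;
- an atom of margin $-a_0$ and mass $1/4$;
- an atom of margin $a_0$ with the remaining mass, which is at least $11/16$.

There will be at most $L+2+4d$ atoms, each of mass at least $1/(CLk\ln d)$. By Chernoff's bound, with probability at least $7/8$, every empirical frequency lies between $0.9$ and $1.1$ times the corresponding mass. We work on this event.

Suppose the bias has price $\lambda+\mu\le1/4$. The slope of (1) in $a_0$ is at most $-0.9\cdot\frac{11}{16}+1.1\cdot\frac5{16}+\frac14<0$ for $a_0<1$. It is at least $\frac{0.9}4-\frac{1.1}{16}>0$ for $a_0>1$. By induction, $a_0=1$ at every iteration.

Let $\Phi_l(U)$ be $\pi_lU$ plus the empirical loss of the ladder atoms. Ladder atom $i$ contributes a slope in $[-2.2\pi_i,-1.8\pi_i]$ for $U<u_i$, and zero for $U>u_i$. As $\sum_{i<l}\pi_i\le\pi_l/31$, we obtain
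$$\Phi_l(U)\ge\Phi_l(u_l)+0.8\pi_l|U-u_l|. \tag{4}$$
Write $a^+,a^-$ for the positive and negative parts of the working weights. If all surviving working landmarks have price $\pi_l$, then (1) equals, up to a constant,
$$\Phi_l(U)+2\pi_l\|a^-\|_1+\text{(empirical loss of the extra atoms)}. \tag{5}$$
All weights used for reweighting will lie in $[0,1]$, so no shrinking occurs.

Some extra atoms come in *noise pairs*, made of two atoms of equal mass. Let $n_i^+,n_i^-$ be the sample counts in pair $i$, and put $\zeta=1-1/(2n)$ and $D_i=n_i^+-\zeta n_i^-$. Since $1\le n_i^-\le n$, we have $D_i\neq0$, and $D_i>0$ exactly when $n_i^+\ge n_i^-$.

### 6.2 The iterates in case (a)

Let $m=\lfloor\log_2((d-2)/k)\rfloor\ge1$. Index the working landmarks by $(j,e)$, with $j\le k$ and $e\in\{\pm1\}^m$. Put $b_j=\sum_ea_{j,e}$ and $\gamma_{jr}=\sum_ee_ra_{j,e}$, and let $\xi=\min\{\lambda,1/k\}/200$. The extra atoms are:

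- for each $j$, a *balancing* atom of margin $a_0+U/k-b_j$ and mass $1/(64k)$;
- for each $j$ and $r\le m$, a noise pair with margins $\xi\gamma_{jr}$ and $-\xi\zeta\gamma_{jr}$, each of mass $1/(128km)$.

Let $D_j=(D_{jr})_r$ and $e^j=\mathrm{sign}(D_j)$. We claim that the unique solution at iteration $l$ puts weight $u_l/k$ on each $(j,e^j)$ and zero on the other working landmarks. By induction, the surviving landmarks include these and have price $\pi_l$, so (5) applies.

The balancing loss is at least
$$\frac{0.9}{64k}\sum_j[b_j-U/k]_+=\frac{0.9}{128k}\sum_j|b_j-U/k|.$$
Since $[1-z]_+\ge1-z$, the noise loss is at least a constant plus
$$-\frac\xi n\sum_{j,e}\langle D_j,e\rangle a_{j,e}=-\sum_j\xi_jb_j+\sum_{j,e}\eta_{j,e}a_{j,e},$$
where
$$\xi_j=\frac{\xi\|D_j\|_1}n\le\xi,\qquad\eta_{j,e}=\frac\xi n\big(\|D_j\|_1-\langle D_j,e\rangle\big)\in[0,2\xi].$$
Both lower bounds are equalities at the claimed solution, and $\eta_{j,e}=0$ only for $e=e^j$. Using (4) and $\sum_j|b_j-u_l/k|\le\sum_j|b_j-U/k|+|U-u_l|$, the objective exceeds its value at the claimed solution by at least
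$$(0.8\pi_l-\xi)|U-u_l|+\Big(\frac{0.9}{128k}-\xi\Big)\sum_j|b_j-U/k|+2(\pi_l-\xi)\|a^-\|_1+\sum_{j,e}\eta_{j,e}a^+_{j,e}.$$
This is positive at every other point, which proves the claim. In particular, $k+1$ landmarks are selected.

### 6.3 The iterates in case (b)

Index the working landmarks by $(j,\pm)$, with $j\le k_0$. Let $M$ be a Hadamard matrix of order $k_0$, and put $z_j=a_{j,+}-a_{j,-}$ and $\gamma=Mz/2$. For a small $\xi>0$ chosen below, the extra atoms are:

- for each working landmark $t$, a balancing atom of margin $a_0+\xi(U/k'-a_t)$ and mass $1/(64k')$;
- for each $i\le k_0$, a noise pair with margins $U/u_L-a_0+\gamma_i$ and $U/u_L-a_0-\zeta\gamma_i$, each of mass $p/(8k_0)$.

Let $l<L$. The equal weights $u_l/k'$ give $\gamma=0$ and noise margins $u_l/u_L-1\ge31$. They therefore minimize every term of (5). Any solution must then have $U=u_l$ and zero balancing loss, which forces equal weights. By induction, all working landmarks have price $\pi_L$ at the last iteration.

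At that iteration, let $F$ be (5) without the balancing loss. Replacing $U/u_L$ by $1$ in the noise margins changes $F$ by at most $1.1\,\frac p{4u_L}|U-u_L|=0.275\pi_L|U-u_L|$. Hence
$$F\ge\Phi_L(u_L)+0.5\pi_L|U-u_L|+2\pi_L\|a^-\|_1+\frac1n\sum_i\big(n_i^+[1-\gamma_i]_++n_i^-[1+\zeta\gamma_i]_+\big),$$
with equality when $U=u_L$. The $i$th summand has a unique minimizer $\gamma_i^*$, equal to $1$ if $D_i>0$ and to $-1/\zeta$ otherwise. The vector $z=2M^{-1}\gamma^*$ satisfies $\|z\|_2\le2/\zeta\le4$, so $\|z\|_1\le4\sqrt{k_0}\le u_L$. It can thus be realized by nonnegative weights summing to $u_L$. The minimizers of $F$ are therefore exactly the points with $a^-=0$, $U=u_L$ and $\gamma=\gamma^*$.

Since $F$ is convex and piecewise linear, Hoffman's bound [8] gives $c>0$ with $F-\min F\ge c\,\mathrm{dist}(\cdot,\operatorname{argmin}F)$. The balancing loss is $\xi$ times a Lipschitz function that does not depend on $\xi$. For small $\xi$, every minimizer of (5) therefore minimizes $F$. There are finitely many samples of size $n$, so one $\xi$ works for all of them.

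We also take $\xi u_L\le1/(2n)$. The balancing atoms then have margin at least $1-1/n$, and every other margin is negative or at least one. Hence
$$\hat r_S(a^L)\le\widehat{\mathrm{err}}_S(h)+1/n. \tag{6}$$

### 6.4 Proof of Theorem 5

In both cases, $h$ misclassifies exactly one atom in each noise pair, and that atom has count $\min\{n_i^+,n_i^-\}$. Its other errors are the atom of margin $-a_0$ and the ladder atoms with $l<L$. Let $f$ equal $1$ on these other errors, $1/2$ on the noise atoms and $0$ elsewhere. This function does not depend on the sample, and
$$\mathrm{err}_T(h)-\widehat{\mathrm{err}}_S(h)=\frac1{2n}\sum_{i=1}^Q|n_i^+-n_i^-|+(\mathbb Ef-\hat{\mathbb E}f),$$
where $Q=km$ in case (a) and $Q=k_0$ in case (b). By Chebyshev's inequality, the last term is at least $-2/\sqrt n$ with probability at least $15/16$.

Conditionally on the totals $n_i=n_i^++n_i^-$ alone, the variables $|n_i^+-n_i^-|$ are independent. They have mean at least $\sqrt{n_i/2}$, by Khintchine's inequality, and variance at most $n_i$. With probability at least $15/16$, their sum is thus at least $\sum_i\sqrt{n_i/2}-4\sqrt n$. On the event of Sect. 6.1, $n_i\ge0.9np/(4Q)$. Altogether, with probability at least $3/4$,
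$$\mathrm{err}_T(h)-\widehat{\mathrm{err}}_S(h)\ge\frac16\sqrt{\frac{pQ}n}-\frac4{\sqrt n}.$$
Since $Q\ge k/2\ge\Lambda/2$, the first term dominates when $C_L$ is large. Part (a) follows because $m\ge\ln(ed/k)/C$, and part (b) follows from (6). □

**Remark 1** Take construction (a) with one ladder atom, $\mu=0$, and $k=1/(32\lambda)$ a large integer. The proof still applies: with one ladder atom, $k\ge1/\lambda$ was only used to ensure that $k$ is large and that $u_1\le k$. All selected weights now equal one, so every later iteration returns the same solution. The order $1/\lambda$ in Lemma 1(iii) and (3) therefore cannot be improved by iterating longer. Moreover $\|a^L\|_1>\Lambda/32$ for all $L$, so Theorem 3 cannot be obtained from a better estimate of the 1-norm.

## 7 Conclusion and perspectives

The reweighting in [18] was introduced to make the search for a projection space tractable. We have shown that it also lowers the complexity of the output from $\lambda^{-2}$ towards $\lambda^{-1}$, and we have found the exact exponent after every number of iterations.

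*What the bounds do not say.* We have not changed the term $A$, and we do not claim that reweighting preserves a small empirical loss. Since the bounds hold for all $L$ at once, one can keep the iterate with the best guarantee.

*Remaining gaps.* We do not know whether the factor $\ln d$ in (2) is necessary for $L\ge2$. The best dependence on $L$ of the constants in Theorem 5 is also open.

## Appendix: Proof of Proposition 1

Condition on the other samples, so that any landmarks taken from them are fixed. Let $\hat\ell$ and $E$ be the loss and the complexity attached to a class $\mathcal S(k)$ or $\mathcal B(V)$. We prove the following for an absolute constant $c_0\in(0,1/4]$.

**Claim** *Fix the class, $\epsilon\in(0,1/4]$ and $\delta$, with $\Delta=\Delta(\epsilon)\le c_0\epsilon$. With probability at least $1-\delta$, every $a$ in the class with $\hat\ell(a)\le8\epsilon$ satisfies $\mathrm{err}(h_a)\le\hat\ell(a)+C\sqrt{\epsilon\Delta}$.*

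To deduce the proposition, apply the Claim to every class, of index $v$ (that is, $k$ or $V$), and to every admissible $\epsilon_r=2^{-r}$ with $r\ge2$, using failure probability $\delta2^{-r-v}$. The function $E$ is decreasing, and $E(\epsilon)\ge\max\{v,\ln(e/\epsilon)\}$ and $E(\epsilon/8)\le4E(\epsilon)$. Hence the value of $\Delta$ in this application is at most $C_1\Delta(\epsilon)$ whenever $\epsilon_r\ge\epsilon/8$, with $C_1$ absolute.

Given $a$ and $\epsilon\ge\hat\ell(a)$, let $\epsilon'=\max\{\epsilon,8C_1\Delta(\epsilon)/c_0\}$. If $\epsilon'>1$, the desired bound is trivial. Otherwise choose $\epsilon_r\in[\epsilon'/8,\epsilon'/4]$. The Claim applies and gives
$$\mathrm{err}(h_a)-\hat\ell(a)\le C\sqrt{\epsilon'\Delta(\epsilon)}\le C\big(\sqrt{\epsilon\Delta(\epsilon)}+\Delta(\epsilon)\big).$$

### The class $\mathcal S(k)$

We use a theorem of Li, Long and Srinivasan [14]. For a class of indicators of VC dimension at most $k$, if $0<c<1$, $\epsilon\le1/4$ and $n\ge C(k\ln(1/\epsilon)+\ln(1/\delta))/(c^2\epsilon)$, then with probability at least $1-\delta$ every member satisfies
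$$|\mathbb Ef-\hat{\mathbb E}f|\le c(\mathbb Ef+\hat{\mathbb E}f+\epsilon).$$

Fix a set $J$ of $k$ indices. As in [4], condition on the at most $k$ examples used as landmarks in $J$. At least $n/2$ independent examples remain, and the error indicators of the classifiers supported on $J$ have VC dimension at most $k$. Apply the theorem with failure probability $\delta(ed/k)^{-k}$ and $c=C\sqrt{\Delta/\epsilon}$, which is at most $1/2$ if $c_0$ is small. Restoring the removed examples changes an empirical mean by at most $k/n\le\Delta$. A union bound over $J$ proves the Claim.

### The class $\mathcal B(V)$

We combine the splitting into large and small weights of [11,12], Maurey's sampling as used in [19], the Lipschitz remainder of [13], and offset symmetrization [15].

*Step 1: rounding.* We work with an arbitrary list of $D=2d$ landmarks. Put $T=4\sqrt V$. Round the $V$ largest coordinates of $a\in\mathcal B(V)$ towards zero to multiples of $V^{-1/2}$, and set the others to zero. This writes $a=a^\circ+b$ with $\|b\|_1\le T/2$. The vector $a^\circ$ belongs to a permutation-invariant set $\mathcal G$ with
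$$|\mathcal G|\le(3DV^2)^{\min\{V,D\}}\le(2D)^{3V}.$$
For $V>D$, the last inequality holds because $\ln(2t)/t$ decreases on $[2,\infty)$.

*Step 2: a smooth loss.* For an example $z=(x,y)$, put $m^\circ=yg_{a^\circ}(x)$ and $t=yg_b(x)/T\in[-\frac12,\frac12]$. Its margin is $m=m^\circ+Tt$. Let $N=\lceil32T^2\ln(1/\epsilon)\rceil$, and let $\bar S$ be the average of $N$ independent signs of mean $t$. Define
$$\psi(t)=\Pr(m^\circ+T\bar S\le1/4).$$
By Hoeffding's inequality, $\psi\ge1-\epsilon$ if $m\le0$, and $\psi\le\epsilon$ if $m\ge1/2$. The derivative $\psi'(t)$ is the covariance of the indicator of this event with $N(\bar S-t)/(1-t^2)$, whose variance is at most $2N$. Thus $|\psi'|\le\sqrt{2N\psi(1-\psi)}$. Now set
$$\bar\psi=\min\{\max\{\psi,\epsilon\},1-\epsilon\}-\epsilon,\qquad\rho=\psi-\bar\psi,\qquad\omega=\min\{1,\max\{1-m,\tfrac12\}\},\qquad f=\omega\bar\psi .$$
Then $0\le\rho\le2\epsilon$. Since $\rho$ varies only where $\psi\notin[\epsilon,1-\epsilon]$, it is $\sqrt{2N\epsilon}$-Lipschitz in $t$. Checking the cases $m\le0$, $0<m<1/2$ and $m\ge1/2$ gives
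$$\mathbb 1_{m\le0}\le\frac f{1-2\epsilon}\le\min\{1,[1-m]_+\}. \tag{7}$$
Let $\mathcal F$ be the family of these functions $f$ of $z$, for $a^\circ\in\mathcal G$ and $\|b\|_1\le T/2$.

*Step 3: exponential moments.* Fix examples $z_1,\dots,z_n$, with values $t_i(b)$ of $t$. Let $\sigma_i$ be independent uniform signs.

**Lemma 2** *Suppose that $|\chi_i|\le\theta_i$ and that $\chi_i$ is $G\theta_i$-Lipschitz on $[-\frac12,\frac12]$. Then $W=\sup_b\sum_i\sigma_i\chi_i(t_i(b))$ satisfies, for all $q>0$,*
$$\ln\mathbb Ee^{qW}\le q^2\sum_i\theta_i^2+\tfrac14G^2\ln(2D).$$

*Proof* Let $\Theta=\sum_i\theta_i^2$. The contraction inequality [17] gives $\mathbb EW\le G\,\mathbb E\sup_b\sum_i\sigma_i\theta_it_i(b)$. The supremum is attained at one of $2D$ vertices, so $\mathbb EW\le\frac G2\sqrt{2\Theta\ln(2D)}$. The bounded differences inequality gives $\ln\mathbb Ee^{qW}\le q\mathbb EW+q^2\Theta/2$. Finally, $q\mathbb EW\le q^2\Theta/2+G^2\ln(2D)/4$. □

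Let $c=\sqrt{\Delta/\epsilon}\le1/2$, and fix $a^\circ$. Since $f=\omega\psi-\omega\rho$,
$$\sup_b\sum_i(\sigma_i-c)f(z_i)\le W_1+W_2+2c\epsilon n,$$
where $W_1=\sup_b\sum_i(\sigma_i-c)\omega_i\psi_i$ and $W_2=\sup_b\sum_i(-\sigma_i)\omega_i\rho_i$.

To bound $W_1$, draw $v_1,\dots,v_N$ independently from $\{0,\pm\phi_1,\dots,\pm\phi_D\}$, with mean $g_b/T$. Let $F_v(z)$ be the probability of the event defining $\psi$ when the $r$th sign has mean $yv_r(x)$. Then $\psi=\mathbb E_vF_v(z)$, and for a given tuple $v$ the function $F_v$ does not depend on $b$. As $\omega\ge1/2$,
$$W_1\le\max_v\Big[\sup_b\sum_i\sigma_i\omega_iF_v(z_i)-\frac c2\sum_iF_v(z_i)\Big].$$
Apply Lemma 2 with $\theta_i=F_v(z_i)$, $G=T$ and $q=c/2$. Since $F_v^2\le F_v$, the negative term cancels $q^2\sum_i\theta_i^2$. Summing over $v$ gives
$$\ln\mathbb Ee^{cW_1/2}\le N\ln(2D+1)+\tfrac14T^2\ln(2D).$$
For $W_2$, note that $2\epsilon\le\sqrt\epsilon$. Lemma 2 therefore applies with $\theta_i=\sqrt\epsilon$ and $G=T+\sqrt{2N}$, and gives
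$$\ln\mathbb Ee^{cW_2/2}\le\tfrac14c^2n\epsilon+\tfrac14(T+\sqrt{2N})^2\ln(2D).$$
By the Cauchy–Schwarz inequality and a sum over $a^\circ\in\mathcal G$,
$$\ln\mathbb E\exp\Big(\frac c4\sup_{f\in\mathcal F}\sum_i(\sigma_i-c)f(z_i)\Big)\le C\big(E^1_V(\epsilon)+c^2n\epsilon\big). \tag{8}$$

*Step 4: symmetrization.* Let $Z_1,\dots,Z_n$ be the sample and $Z'_1,\dots,Z'_n$ an independent copy. Put
$$\Xi=\sup_f\sum_i\big[(1-c)\mathbb Ef-(1+c)f(Z_i)\big],$$
where $f$ ranges over the functions of Step 2 that use only the $d$ actual landmarks. Build $\mathcal F$ on these landmarks together with their counterparts in the copy, repeating the fixed ones. Exchanging $Z_i$ and $Z_i'$ permutes this list and so leaves $\mathcal F$ unchanged. Jensen's inequality and random exchanges give
$$\mathbb Ee^{c\Xi/8}\le\mathbb E\exp\Big(\frac c8\sup_{f\in\mathcal F}\sum_i\big[(\sigma_i-c)f(Z_i')+(-\sigma_i-c)f(Z_i)\big]\Big).$$
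Condition on both samples, split the supremum, and apply the Cauchy–Schwarz inequality and (8). The right side is at most $\exp(C(E_V^1(\epsilon)+c^2n\epsilon))$. By Markov's inequality, with probability at least $1-\delta$,
$$\Xi/n\le C(c\epsilon+\Delta/c)=2C\sqrt{\epsilon\Delta}.$$
By (7), every $a\in\mathcal B(V)$ then satisfies $(1-c)\,\mathrm{err}(h_a)\le(1+c)\hat r(a)+C\sqrt{\epsilon\Delta}$. Since $c\le1/2$, and $c\,\hat r(a)\le8\sqrt{\epsilon\Delta}$ when $\hat r(a)\le8\epsilon$, the Claim follows. □
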